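# Global Minimizers of Statistical Component Separation for Convolutional Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

Statistical component separation looks for a signal whose statistics, once noise is added, reproduce those of an observed mixture. Régaldo-Saint Blancard and Eickenberg computed the global minimizers of its loss for the power spectrum under Gaussian white noise, and found that their spectrum is close to the unbiased estimate. We extend this result to spatial averages of general nonlinear convolutional features, including wavelet moduli and ConvNet activations, under colored and non-Gaussian noise. For images with a large number $M$ of pixels, and away from the thresholding regime, every global minimizer matches the observed statistics to order $1/M$. Its empirical law approaches the solutions of an explicit linear program. We then determine the worst-case estimation error up to a sharp factor of two, which gives a necessary and sufficient condition for recovering the clean statistics. The power spectrum satisfies this condition, whereas under Gaussian noise no fixed representation recovers a mean wavelet modulus. A slowly growing Hermite representation recovers every convolutional statistic, at a rate that is optimal for this class. In fixed dimension, we also obtain exact minimizers for overlapping filters, correcting the published formula.

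## 1 Introduction

Statistical component separation was designed for situations where the statistics of a signal matter more than its pixel values. It originated in the study of interstellar dust (Régaldo-Saint Blancard et al., 2021; Delouis et al., 2022), where it remains in use (Tsouros et al., 2026; Sinha et al., 2026). These applications rely on nonlinear wavelet statistics, while the existing description of the minimizers covers only linear and quadratic ones.

**Problem.** The data are $y=x_0+\epsilon_0\in\mathbb R^M$, with $x_0$ deterministic and the law of $\epsilon_0$ known. Given a representation $\phi:\mathbb R^M\to\mathbb R^K$, the method estimates $\phi(x_0)$ by $\phi(\hat x_0)$, where $\hat x_0$ minimizes

$$\mathcal L(x)=\mathbb E_\epsilon\|\phi(x+\epsilon)-\phi(y)\|^2=\|m(x)-\phi(y)\|^2+V(x).\tag{1}$$

Here $\epsilon$ is an independent copy of $\epsilon_0$, $m(x)=\mathbb E\phi(x+\epsilon)$, and $V(x)=\mathbb E\|\phi(x+\epsilon)-m(x)\|^2$.

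Régaldo-Saint Blancard and Eickenberg (2024), hereafter RE, solve this problem for $\phi(x)=\|Ax\|^2$, with $A$ injective and Gaussian white noise of variance $\sigma^2$. By their Prop. 2.3, above a threshold the minimizers are eigenvectors of $A^TA$ for its least eigenvalue $\lambda_{\min}$. Moreover, $\phi(\hat x_0)$ is the unbiased estimate minus $2\sigma^2\lambda_{\min}$. We ask what the minimizers are for general representations, and when they still estimate $\phi(x_0)$.

**Related work.** RE is the closest work, and the second expression in (1) is taken from it. Such variance terms are also familiar in simulation-based estimation (Laffont et al., 1995). Siahkoohi et al. (2023, Thm. 4.1) prove identifiability in law for a related method, assuming that the recovered components are independent and that the true and recovered noises have maximum entropy. Pierre et al. (2026) infer a posterior distribution over the clean statistics. We know of no earlier description of the minimizers of (1) for general nonlinear representations, and of no necessary and sufficient condition for recovery.

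Several tools are borrowed. Sect. 2 uses the hidden convexity of quadratic maps (Dines, 1941; Pólik and Terlaky, 2007). The passage to stationary laws follows statistical mechanics, as in Bruna and Mallat (2019), and linear programs over such laws are the subject of ergodic optimization (Jenkinson, 2019). The duality in Sect. 4.1 is that of optimal recovery (Donoho, 1994). Sect. 4.3 adapts the Hermite method of Cai and Low (2011) and the moment matching of Han et al. (2018) and Wu and Yang (2020).

**Outline.** Sect. 2 strengthens the proposition of RE in fixed dimension. Sect. 3 describes the minimizers for convolutional representations (Theorem 3.1), and Sect. 4 determines which statistics they recover (Theorem 4.1). These two theorems are the main results. All proofs are in App. A.

**Notations.** We write $\|\cdot\|$ for the Euclidean norm, $\star$ for convolution, $\langle\cdot\rangle$ for the average over pixels, and $\mu(f)$ for $\int f\,d\mu$. Shifts are $(\tau_ux)[v]=x[u+v]$, and $|v|$ is the sup norm on $\mathbb Z^d$. For random vectors, $\operatorname{Cov}[Z,Z']=\sum_k\operatorname{Cov}[Z_k,Z'_k]$. Constants may depend on the statistics, the noise law and the amplitude bound $R$, but not on $M$ or on the signals.

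## 2 Quadratic Representations lead to Vector Thresholding

Let $\phi_k(x)=x^TS_kx$, where $S_1,\dots,S_K$ are symmetric and possibly indefinite or singular. Suppose the noise has a symmetric law, finite fourth moments and covariance $\Sigma\succ0$. The unbiased estimate of $\phi(x_0)$ is $\tilde\phi=\phi(y)-\mathbb E\phi(\epsilon)$. Put

$$N(\theta)=\sum_{k=1}^K\big(2S_k\Sigma S_k-\theta_kS_k\big),\qquad \mathcal D=\{\theta\in\mathbb R^K:N(\theta)\succeq0\}.$$

Let $\theta^*$ be the Euclidean projection of $\tilde\phi$ on the closed convex set $\mathcal D$.

**Proposition 2.1.** *Suppose that $K\le2$, or that $S_1,\dots,S_K,\Sigma$ commute. Then the system*

$$N(\theta^*)x=0,\qquad \phi(x)=\tilde\phi-\theta^*\tag{2}$$

*has solutions, and they are exactly the global minimizers of $\mathcal L$. For arbitrary $S_k$, the same description holds whenever (2) has a solution.*

For $S_1=A^TA$ and $\Sigma=\sigma^2I$, we get $\mathcal D=(-\infty,2\sigma^2\lambda_{\min}]$ and recover Prop. 2.3 of RE. The commuting case covers any bank of overlapping filters under stationary noise.

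Overlapping filters are also treated in Prop. 2.4 of RE, but the formula there omits a feasibility constraint. Take $S_1=\operatorname{diag}(2,1)$, $S_2=\operatorname{diag}(1,2)$, $\Sigma=I$ and $y=(3,0)$. That formula gives $\phi(\hat x_0)=(35/3,8/3)$, which is impossible because $\phi_1\le2\phi_2$. Eq. (2) gives $\theta^*=(23/5,4/5)$ and $\hat x_0=(\pm\sqrt{26/5},0)$.

## 3 Convolutional Representations

### 3.1 Setting

**Definition.** Signals now live on $\mathbb T=(\mathbb Z/n\mathbb Z)^d$, with $M=n^d$, and are identified with their periodic extensions. Fix $\beta>2d$, and set

$$a[v]=(1+|v|)^{-\beta},\qquad |x|_a=\sum_{v\in\mathbb Z^d}a[v]\,|x[v]|.$$

The *empirical law* of $x$ is $\mu_x=M^{-1}\sum_{u\in\mathbb T}\delta_{\tau_ux}$. We call $\phi$ *convolutional* if $\phi(x)=\mu_x(f)$, where $f$ does not depend on $n$ and, for some $q\ge0$,

$$\|f(x)-f(x')\|\le C(1+|x|_a+|x'|_a)^q\,|x-x'|_a.\tag{3}$$

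This holds for any finite combination of filters bounded by $Ca$, Lipschitz nonlinearities, sums and products. It therefore includes power spectra, scattering coefficients, the moments defining the wavelet phase harmonic (WPH) statistics of RE, and ConvNet energies. Complex statistics are split into real and imaginary parts.

**Noise.** We take $\epsilon=h\star\xi$, where $|h|\le Ca$ and $\xi$ is i.i.d. on $\mathbb T$ with moments of all orders. Examples are colored Gaussian noises and superpositions of randomly placed patterns. We write $\epsilon^\infty=h\star\xi^\infty$ for the version with $\xi^\infty$ i.i.d. on $\mathbb Z^d$, and define

$$g(x)=\mathbb Ef(x+\epsilon^\infty),\qquad w(x)=\sum_{u\in\mathbb Z^d}\operatorname{Cov}\big[f(x+\epsilon^\infty),\,f(\tau_u(x+\epsilon^\infty))\big].$$

**Signals.** Unless stated otherwise, $x_0$ lies in $\mathcal X_n=[-R,R]^{\mathbb T}$ and $\mathcal L$ is minimized over $\mathcal X_n$. Let $\mathcal P$ be the set of stationary laws on $\Omega=[-R,R]^{\mathbb Z^d}$, which is convex and weakly compact. The attainable noisy statistics form the compact convex set $\mathcal C=\{\mu(g):\mu\in\mathcal P\}$.

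### 3.2 Large images lead to a linear program

For $t\in\mathcal C$, consider

$$J(t)=\min\{\mu(w):\ \mu\in\mathcal P,\ \mu(g)=t\}.\tag{4}$$

**Theorem 3.1.** *Let $\phi$ be convolutional, and let $y_n$ be observations with $\phi(y_n)\to t\in\operatorname{int}\mathcal C$. For any global minimizers $\hat x_n$ of the corresponding losses:*

1. *$m(\hat x_n)=\phi(y_n)+O(1/M)$.*
2. *$M\mathcal L(\hat x_n)\to J(t)$, and every limit point of $\mu_{\hat x_n}$ solves (4).*
3. *Every solution of (4) is the limit of $\mu_{x_n}$ for some $x_n\in\mathcal X_n$ with $\mathcal L(x_n)=\mathcal L(\hat x_n)+o(1/M)$.*

If $\mu_{x_0}\to\mu_0$, then $\phi(y)\to\mu_0(g)$ in probability by Lemma A.1. The theorem then applies in probability, by passing to subsequences, whenever $\mu_0(g)\in\operatorname{int}\mathcal C$. If this interior is nonempty, such laws $\mu_0$ are open and dense in $\mathcal P$ by convexity.

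Each part of the result of RE has a counterpart here. The interior assumption replaces being above the threshold. Part 1 replaces the correction $2\sigma^2\lambda_{\min}$, which has order $1/M$ once $\phi$ is averaged over pixels. Part 2 replaces the eigenvector condition. Indeed, for $\phi(x)=\|Ax\|^2$ the variance is $4\sigma^2\|A^TAx\|^2$ plus a constant, and the lowest eigenvectors minimize it at fixed $\|Ax\|$. In general, among the laws that explain the observed statistics, the loss selects those whose statistics fluctuate least under the noise.

For finitely supported filters, the amplitude constraint can be removed.

**Proposition 3.2.** *Suppose $f$ depends on finitely many pixels and $h$ has finite support. Define $\mathcal C$ and $J$ using all stationary laws of bounded amplitude, with an infimum in (4). If $\phi(y_n)\to t\in\operatorname{int}\mathcal C$ and $\mathcal L(\hat x_n)\le\inf_{\mathbb R^M}\mathcal L+o(1/M)$, then*

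$$m(\hat x_n)=\phi(y_n)+o(M^{-1/2}),\qquad \mu_{\hat x_n}(g)\to t,\qquad\mu_{\hat x_n}(w)\to J(t).$$

### 3.3 Modulus representation $\phi(x)=\langle|x|\rangle$ leads to quantization

The program can be solved for the simplest nonpolynomial statistic. For standard Gaussian white noise, $g$ and $w$ are functions of $s=|x[0]|$, with $g(s)=\mathbb E|s+\epsilon[0]|$. Set

$$\zeta(s)=s-R\,\frac{g(s)-g(0)}{g(R)-g(0)}.$$

This function is positive on $(0,R)$ because $g$ is strictly convex.

**Proposition 3.3.** *In this setting, suppose $\mu_{x_0}\to\mu_0$ and $\mu_0(0<|x[0]|<R)>0$. For any choice of global minimizers, the fraction of pixels of $\hat x_0$ outside a fixed neighborhood of $\{0,\pm R\}$ tends to zero, and*

$$\phi(x_0)-\phi(\hat x_0)\to\int\zeta(|x[0]|)\,d\mu_0>0.$$

*Both limits hold in probability.*

Thus the noisy statistics can be matched to order $1/M$ while every global minimizer misses the clean ones.

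## 4 Recovery of the Clean Statistics

### 4.1 A necessary and sufficient condition

Let $\chi(x)=\mu_x(f_\chi)$ be a scalar convolutional statistic, for instance a coordinate of $\phi$. Its *defect* relative to $\phi$ is

$$\delta(\chi)=\min_{\lambda\in\mathbb R^K,\ b\in\mathbb R}\ \max_{\mu\in\mathcal P}\big|\mu(f_\chi)-\lambda\cdot\mu(g)-b\big|.\tag{5}$$

The minimum is attained, since it is a distance to a finite-dimensional space.

**Theorem 4.1.** *Let $\phi$ and $\chi$ be convolutional.*

1. *For every $x_0\in\mathcal X_n$ and every measurable choice of global minimizer,*
$$\|\chi(\hat x_0)-\chi(x_0)\|_{L^2}\le2\delta(\chi)+CM^{-1/2}.$$
*The estimator $\lambda\cdot\phi(y)+b$, with $(\lambda,b)$ optimal in (5), has error at most $\delta(\chi)+CM^{-1/2}$.*
2. *If $\operatorname{int}\mathcal C\neq\emptyset$ and $0\le r<\delta(\chi)$, then*
$$\liminf_{n\to\infty}\ \inf_T\ \sup_{x_0\in\mathcal X_n}\mathbb P\big(|T(\phi(y))-\chi(x_0)|>r\big)>0,$$
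*where the infimum is over all Borel functions $T:\mathbb R^K\to\mathbb R$.*
3. *The factor $2$ in part 1 is attained in the setting of Sect. 3.3.*

Part 2 requires no regularity of $T$. It therefore covers every modification of the loss and of the optimizer that uses $y$ only through $\phi(y)$.

We call $\phi$ *closed* if $\mu(f)=A\mu(g)+b$ on $\mathcal P$ for some matrix $A$ and vector $b$.

**Corollary 4.2.** *If $\operatorname{int}\mathcal C\ne\emptyset$, the following are equivalent:*

1. *$\phi$ is closed.*
2. *Every choice of global minimizers satisfies $\sup_{x_0\in\mathcal X_n}\mathbb E\|\phi(\hat x_0)-\phi(x_0)\|^2=O(1/M)$.*
3. *Some sequence of functions of $\phi(y)$ estimates $\phi(x_0)$ consistently, uniformly on $\mathcal X_n$.*

*In that case, under the assumptions of Theorem 3.1, $\phi(\hat x_n)=A\phi(y_n)+b+O(1/M)$.*

The estimator $A\phi(y)+b$ has bias $o(1/M)$. So the conclusion of RE, that the minimizers nearly reproduce an unbiased estimate, extends to every closed representation. Examples include power spectra and the family of all monomials up to a given degree in finitely many filter outputs. For the latter, $(1,g)$ is a unit triangular transform of $(1,f)$.

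### 4.2 Gaussian noise

**Proposition 4.3.** *Suppose $\xi$ is standard Gaussian and the Fourier transform of $h$ has no zero.*

1. *If $\lambda\cdot\mu(g)$ is constant on $\mathcal P$, then $\lambda\cdot\phi$ is constant on all signals. Consequently, Theorem 4.1(2) and the equivalence in Corollary 4.2 hold without the interior assumption.*
2. *Suppose $\delta(\chi)=0$. If $f_\chi$ is positively homogeneous of positive degree, then $\chi$ is a polynomial on $\mathbb R^M$. If $f_\chi$ depends on finitely many pixels and is polynomial on each cell of a finite polyhedral partition, then $\chi$ is a single polynomial on $\mathcal X_n$.*
3. *Suppose $f$ depends on finitely many pixels and $h$ has finite support. Let $\Delta_\Sigma=\sum_{u,v}\Sigma_{uv}\partial_u\partial_v$, where $\Sigma$ is the noise covariance. Then $\phi$ is closed for every $R$ if and only if, for all large $n$, $\Delta_\Sigma$ maps $\operatorname{span}(1,\phi_1,\dots,\phi_K)$ into itself in the sense of distributions.*

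For a nonzero filter with $|\psi|\le Ca$, the statistic $\chi(x)=\langle|\psi\star x|\rangle$ is even, homogeneous of degree one, and nonzero for large $n$. It is not a polynomial, so **its defect is positive relative to every fixed convolutional representation**.

The WPH coefficients of RE are functions of finitely many convolutional statistics, and they satisfy $S^{11}-S^{00}=\chi^2$. Hence, for wavelets with the assumed decay, no function of the noisy WPH coefficients recovers the clean ones uniformly. Likewise, the energy of a ReLU feature map can be recovered in this way only if it reduces to a single polynomial on $\mathcal X_n$.

### 4.3 A growing Hermite representation

The obstruction disappears when $K$ grows with $M$. Take standard Gaussian white noise, and set

$$D=c\,\frac{\log M}{\log\log M},\qquad D_v=\big\lfloor D\sqrt{a[v]}\big\rfloor.$$

Let $\phi$ consist of the spatial averages of $f_\alpha(x)=\prod_v\mathrm{He}_{\alpha_v}(x[v])$ for $0\le\alpha_v\le D_v$. Here $\mathrm{He}_k$ is the probabilists' Hermite polynomial.

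**Proposition 4.4.** *For small enough $c=c(d,\beta,R)>0$, this representation has $K=M^{o(1)}$. Its global minimizers satisfy, for every convolutional $\chi$ and all large $n$,*

$$\sup_{x_0\in\mathcal X_n}\|\chi(\hat x_0)-\chi(x_0)\|_{L^2}\le C_\chi\frac{\log\log M}{\log M}.$$

*If $\chi(x)=\langle|\psi\star x|\rangle$ with $\psi\neq0$ finitely supported, no estimator based on the full observation $y$ has a better rate.*

The same $\hat x_0$ serves for all statistics, so $\chi$ may be chosen after the optimization.

## 5 Conclusion

For large images, the global minimizers of (1) are described by the minimum-variance program (4). They recover the clean statistics of all bounded signals exactly when the representation is closed, and they then do so at the parametric rate. Otherwise the defect (5) gives the worst-case error within a factor of two.

These results concern global minimizers of the exact expected loss. Practical algorithms use Monte Carlo estimates and start their descent at $y$, so they use information beyond $\phi(y)$. Theorem 4.1(2) does not apply to them, although the lower bound of Proposition 4.4 does. Both lower bounds are worst-case statements and leave room for better results on structured signals. We have not described the minimizers for $t\in\partial\mathcal C$, nor for general families of three or more noncommuting quadratic forms in fixed dimension.

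## A Proofs

### A.1 Proofs of Sect. 2

*Proof of Proposition 2.1.* Put $W=\sum_kS_k\Sigma S_k$. We have $\phi_k(x+\epsilon)=\phi_k(x)+2x^TS_k\epsilon+\phi_k(\epsilon)$, and the odd moments of $\epsilon$ vanish. Hence, for any $\theta$,

$$\mathcal L(x)=\|\phi(x)-\tilde\phi\|^2+4x^TWx+V(0)=\|\phi(x)-\tilde\phi+\theta\|^2+2x^TN(\theta)x+\text{const}.$$

At $\theta=\theta^*$ the two nonconstant terms on the right are nonnegative, and both vanish exactly under (2). It remains to show that (2) has a solution in the stated cases.

Let $\mathcal S(X)=(\operatorname{tr}S_kX)_k$, and minimize $\|\mathcal S(X)-\tilde\phi\|^2+4\operatorname{tr}WX$ over $X\succeq0$. Since $\ker W=\bigcap_k\ker S_k$, the objective depends only on the compression of $X$ to $(\ker W)^\perp$, and is coercive there. So a minimizer $X$ exists.

With $\theta=\tilde\phi-\mathcal S(X)$, the gradient at $X$ is $2N(\theta)$. Optimality gives $N(\theta)\succeq0$ and $\operatorname{tr}N(\theta)X=0$. For $\theta'\in\mathcal D$,

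$$(\tilde\phi-\theta)\cdot(\theta'-\theta)=\operatorname{tr}\big[(N(\theta)-N(\theta'))X\big]\le0,$$

so $\theta=\theta^*$.

Write $X=\sum_jx_jx_j^T$. Each $x_j$ lies in $\ker N(\theta^*)$, and $\sum_j\phi(x_j)=\tilde\phi-\theta^*$. By Dines (1941), the image of a finite-dimensional real vector space under a pair of quadratic forms is a convex cone. Applied to $\ker N(\theta^*)$, this solves (2) for $K\le2$.

In the commuting case, take a common orthonormal eigenbasis $(e_i)$ and set $x=\sum_i(e_i^TXe_i)^{1/2}e_i$. Then $\phi(x)=\mathcal S(X)$ and $x^TN(\theta^*)x=\operatorname{tr}N(\theta^*)X=0$, which gives (2). ∎

### A.2 Proofs of Sect. 3

#### A.2.1 Preliminary estimates

Since $\beta>2d$, we have

$$a\star a\le Ca,\qquad\sum_v\sqrt{a[v]}<\infty,\qquad\sum_v|v|a[v]<\infty,\qquad\sum_{|v|\ge r}a[v]\le Cr^{d-\beta}.$$

Let $\bar a$ be the periodization of $a$, and let $Q_n$ be a centered fundamental cube of $\mathbb T$. On $\Omega$, "Lipschitz" refers to $|\cdot|_a$, which induces the product topology.

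**Lemma A.1.**

(a) *On $\Omega$, $g$ is Lipschitz and $w$ is continuous. Uniformly on $\mathcal X_n$,*
$$m(x)=\mu_x(g)+o(1/M),\qquad MV(x)=\mu_x(w)+o(1).$$

(b) *If $x,x'\in\mathcal X_n$ differ at one pixel, then $\|m(x)-m(x')\|\le C/M$ and $|V(x)-V(x')|\le C/M^2$.*

(c) *Let $\varphi$ be Lipschitz, and let $x,z\in\Omega$ agree on $B\subset\mathbb Z^d$. Then*
$$\sum_{u\in B}\|\varphi(\tau_ux)-\varphi(\tau_uz)\|\le C|\partial B|,$$
*where $|\partial B|$ counts the lattice edges leaving $B$. The same holds on $\mathbb T$.*

(d) *For each $\mu\in\mathcal P$ there are $z_n\in\mathcal X_n$ with $\mu_{z_n}\to\mu$. They can be chosen so that, for each continuous $\varphi$ and $0\le\alpha<\alpha'\le1$, the average of $\varphi(\tau_uz_n)$ over the slab $\{\alpha\le u_1/n<\alpha'\}$ tends to $\mu(\varphi)$.*

*Proof.* (a) We have $|h\star z|_a\le C|z|_a$. Let $\xi,\xi'$ be two fields whose entries all have the law of $\xi[0]$, and which agree outside a deterministic set $I$. For $x,x'\in\Omega$, Eq. (3) and the inequalities of Hölder and Minkowski give

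$$\|f(x+h\star\xi)-f(x'+h\star\xi')\|_{L^2}\le C|x-x'|_a+C\sum_{v\in I}a[v].\tag{6}$$

In particular, $g$ is Lipschitz. Couple $\xi$ and $\xi^\infty$ so that they agree on $Q_n$. Then $\mathbb Ef(x+\epsilon)=g(x)+O(n^{d-\beta})$ uniformly. Since $n^{d-\beta}=o(1/M)$ and the noise is stationary, the estimate for $m$ follows.

Let $\nabla_sZ$ be the change in $Z$ when $\xi[s]$ is resampled. The martingale increments of $Z$ are conditional expectations of the $\nabla_sZ$. Their orthogonality gives the Efron–Stein type bound

$$|\operatorname{Cov}[Z,Z']|\le\sum_s\|\nabla_sZ\|_{L^2}\|\nabla_sZ'\|_{L^2}.\tag{7}$$

For $Z_u=f(\tau_u(x+\epsilon))$, Eq. (6) gives $\|\nabla_sZ_u\|_{L^2}\le C\bar a[s-u]$. Hence $|\operatorname{Cov}[Z_0,Z_u]|\le C\bar a[u]$. With $\epsilon^\infty$ in place of $\epsilon$, the bound is $Ca[u]$. The series defining $w$ thus converges uniformly, and its terms are continuous by (6).

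By stationarity, $MV(x)=\mu_x(w_n)$, where $w_n=\sum_{u\in Q_n}\operatorname{Cov}[Z_0,Z_u]$. In both $w_n$ and $w$, the terms with $|u|\ge r$ total at most $Cr^{d-\beta}$. Each fixed term of $w_n$ converges uniformly to that of $w$ by the coupling. So $w_n\to w$ uniformly.

(b) Let $s_0$ be the pixel, and define $Z'_u$ from $x'$. By (6), $\|Z_u-Z'_u\|_{L^2}\le C\bar a[s_0-u]$, which gives the bound on $m$. Moreover,

$$\|\nabla_s(Z_u-Z'_u)\|_{L^2}\le C\min\big(\bar a[s-u],\bar a[s_0-u]\big)\le C\sqrt{\bar a[s-u]\,\bar a[s_0-u]}.$$

The sum over $s,u\in\mathbb T$ is at most $C(\sum_v\sqrt{a[v]})^2$. Also $\|\nabla_s\sum_u(Z_u+Z'_u)\|_{L^2}\le C$. Now apply (7) to

$$M^2\big(V(x)-V(x')\big)=\operatorname{Cov}\Big[\sum_u(Z_u-Z'_u),\ \sum_u(Z_u+Z'_u)\Big].$$

(c) The sum is at most $C\sum_va[v]\,\#\{u\in B:u+v\notin B\}$. Following a fixed lattice path from $0$ to $v$ shows that this count is at most $d|v||\partial B|$.

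(d) Pack $\mathbb T$ with $\lfloor n/\ell\rfloor^d$ cubes of side $\ell=\lfloor\sqrt n\rfloor$. Fill them with independent samples of $\mu$, and put zero elsewhere. For each Lipschitz $\varphi$ and each slab, (c) and Chebyshev's inequality give the convergence in probability. It suffices to treat a countable dense family of $\varphi$ and rational $\alpha,\alpha'$, so a diagonal choice of realizations works. ∎

#### A.2.2 Global minimizers

Write $\rho(x)=\|m(x)-\phi(y_n)\|$. The main step shows that $\rho$ can be reduced by changing a bounded number of pixels.

**Lemma A.2.** *Under the assumptions of Theorem 3.1, there are $\ell,c,C_0>0$ with the following property for all large $n$. Any $x\in\mathcal X_n$ with $\rho(x)\ge C_0/M$ can be changed on at most $\ell^d$ pixels into $x'\in\mathcal X_n$ with $\rho(x')\le\rho(x)-c/M$.*

*Proof.* Choose $\eta>0$ such that the $2K$ points $t\pm3\eta\sqrt K\,e_k$ lie in $\mathcal C$, where $(e_k)$ is the standard basis. Approximate these points using Lemma A.1(a,d). For large $n$ and every unit vector $e$, we obtain $z\in\mathcal X_n$ with $e\cdot(m(z)-\phi(y_n))\ge2\eta$. Take $e=(\phi(y_n)-m(x))/\rho(x)$. Then also $e\cdot(m(z)-m(x))\ge2\eta$.

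For a cube $B\subset\mathbb T$ of side $\ell$, let $x^B$ equal $z$ on $B$ and $x$ elsewhere. Lemma A.1(a), together with (c) applied to $B$ and its complement, gives

$$M\big(m(x^B)-m(x)\big)=\sum_{u\in B}\big[g(\tau_uz)-g(\tau_ux)\big]+O(\ell^{d-1})+o(1),$$

uniformly in $x$, $z$ and $B$. The average of the sum over all translates of $B$ is $\ell^d(\mu_z(g)-\mu_x(g))$.

Fix $\ell$ large, and then take $n$ large. For some $B$, the increment $\Delta=m(x^B)-m(x)$ satisfies $e\cdot\Delta\ge2c/M$, with $c=\eta\ell^d/2$. By Lemma A.1(b), $\|\Delta\|\le C_1/M$ for a constant $C_1\ge2c$. If $\rho=\rho(x)\ge C_1^2/(2cM)$, then $\rho\ge c/M$ and

$$\rho(x^B)^2=\|\rho e-\Delta\|^2\le\rho^2-\frac{4c\rho}M+\frac{C_1^2}{M^2}\le\Big(\rho-\frac cM\Big)^2.\qquad∎$$

*Proof of Theorem 3.1.* Suppose $\rho(\hat x_n)\ge C_0/M$, and apply Lemma A.2 to $\hat x_n$. By optimality and Lemma A.1(b),

$$0\le\mathcal L(x')-\mathcal L(\hat x_n)\le-\frac{c\,\rho(\hat x_n)}M+\frac{C\ell^d}{M^2}.$$

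This proves part 1.

Let $\mu$ solve (4), and take $z_n$ with $\mu_{z_n}\to\mu$. Then $\rho(z_n)\to0$. Apply Lemma A.2 repeatedly until $\rho<C_0/M$. This takes at most $M\rho(z_n)/c=o(M)$ steps. The resulting $x_n$ differs from $z_n$ at $o(M)$ pixels, so $\mu_{x_n}\to\mu$. By (1) and Lemma A.1(a), $M\mathcal L(x_n)\to\mu(w)=J(t)$. Hence $\limsup M\mathcal L(\hat x_n)\le J(t)$.

Now let $\mu_{\hat x_n}\to\hat\mu$ along a subsequence. Part 1 gives $\hat\mu(g)=t$, and along this subsequence $M\mathcal L(\hat x_n)\to\hat\mu(w)\ge J(t)$. By compactness of $\mathcal P$, part 2 follows. The sequence $x_n$ then proves part 3. ∎

*Proof of Proposition 3.2.* By the finite-range assumption, for large $n$ we have exactly $m(x)=\mu_x(g)$ and $MV(x)=\mu_x(w)$ on $\mathbb R^M$. The function $J$ is convex, and it is nonnegative by Lemma A.1(a,d). It is therefore continuous at $t$.

Let $\mathcal C_R$ and $J_R$ refer to the amplitude bound $R$. The vertices of a small simplex around $t$ lie in $\mathcal C_R$ for large $R$, so $t\in\operatorname{int}\mathcal C_R$. Theorem 3.1 gives $\limsup M\mathcal L(\hat x_n)\le\inf_RJ_R(t)=J(t)$. In particular $m(\hat x_n)\to t$. The claims follow from

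$$M\mathcal L(\hat x_n)=M\rho(\hat x_n)^2+\mu_{\hat x_n}(w),\qquad\mu_{\hat x_n}(w)\ge J(m(\hat x_n))\to J(t).\qquad∎$$

*Proof of Proposition 3.3.* Here

$$w(s)=s^2+1-g(s)^2,\qquad g'(s)=\mathbb P(|\epsilon[0]|\le s),\qquad g''(s)=\sqrt{2/\pi}\,e^{-s^2/2}.$$

Also $\mathcal C=[g(0),g(R)]$, and $t=\mu_0(g)$ is an interior point. For $s>0$,

$$\frac d{ds}\Big(\frac{w'}{g'}\Big)=2\,\frac{g'(1-g'^2)-sg''}{g'^2}.$$

We have $g'(s)<s\sqrt{2/\pi}$. The square $[-s,s]^2$ contains the disc of radius $s$, so comparing their Gaussian measures gives $1-g'(s)^2\le e^{-s^2/2}$. The numerator is therefore negative, and $w$ is a strictly concave function of $g$.

This function lies strictly above its chord except at the endpoints. Hence every solution of (4) has $|x[0]|\in\{0,R\}$, with mass $(t-g(0))/(g(R)-g(0))$ at $R$. Both claims follow from Theorem 3.1(2). ∎

### A.3 Proofs of Sect. 4

#### A.3.1 Error bounds

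*Proof of Theorem 4.1(1).* We have $\|m(\hat x_0)-\phi(y)\|^2\le\mathcal L(\hat x_0)\le\mathcal L(x_0)$, and $\mathbb E\mathcal L(x_0)=2V(x_0)$. So for any representation,

$$\|m(\hat x_0)-m(x_0)\|_{L^2}\le(1+\sqrt2)\,V(x_0)^{1/2}.\tag{8}$$

By Lemma A.1(a), on $\mathcal X_n$ we have $V\le C/M$ and $|\chi-\lambda\cdot m-b|\le\delta(\chi)+o(1/M)$. Both bounds follow from the triangle inequality. ∎

*Proof of Theorem 4.1(2).* We build two families of signals with separated values of $\chi$, whose noisy statistics cover a common set of positive volume.

*Step 1: two laws.* Fix $r<r'<\delta(\chi)$, and let $\mathcal K=\{(\mu(g),\mu(f_\chi)):\mu\in\mathcal P\}$. Suppose $(0,2r')\notin\mathcal K-\mathcal K$. A linear form is then strictly larger at this point than on the compact convex set $\mathcal K-\mathcal K$. That set contains the origin, so the last coefficient of the form is positive, and we normalize the form to $(-\lambda,1)$.

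The oscillation of $\mu(f_\chi)-\lambda\cdot\mu(g)$ on $\mathcal P$ is then less than $2r'$, contradicting $r'<\delta(\chi)$. So there are $\mu^0,\mu^1\in\mathcal P$ with

$$\mu^0(g)=\mu^1(g),\qquad\mu^1(f_\chi)-\mu^0(f_\chi)=2r'.$$

*Step 2: two families.* For $\nu\in\mathcal P$, the curve $\gamma_\nu(s)=\int g(sz)\,\nu(dz)$ is Lipschitz on $[0,1]$, and $\nu(g)-g(0)=\int_0^1\gamma_\nu'(s)\,ds$. These vectors span $\mathbb R^K$ because $\mathcal C$ has interior. We can thus choose $\nu_k\in\mathcal P$ and $s_k\in(0,1)$ such that the derivatives $\gamma'_{\nu_k}(s_k)$ exist and form a basis.

Let $z_{k,n}$ and $z_n^j$ approximate $\nu_k$ and $\mu^j$ as in Lemma A.1(d). Cut $\mathbb T$ into $K$ slabs of relative width $\eta/K$ and one slab of relative width $1-\eta$. Let $U$ be a closed ball in $\mathbb R^K$, centered at $0$, of small radius $\varrho$. For $\theta\in U$, define $x_n^j(\theta)\in\mathcal X_n$ to equal $(s_k+\theta_k)z_{k,n}$ on slab $k$, and $z_n^j$ on the last slab.

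By Lemma A.1(c,d), we can fix $\eta>0$ so small that, for large $n$ and all $\theta\in U$,

$$|\chi(x_n^j(\theta))-\mu^j(f_\chi)|<r'-r.\tag{9}$$

*Step 3: a common range.* Put $\Psi_n^j(\theta)=\phi(x_n^j(\theta)+\epsilon_0)$. By Lemma A.1(a,c,d), for each $\theta$ and both $j$, this converges in probability to

$$\Psi(\theta)=(1-\eta)\mu^0(g)+\frac\eta K\sum_k\gamma_{\nu_k}(s_k+\theta_k).$$

The map $\Psi$ is Lipschitz and has an invertible derivative $\Gamma$ at $0$. Shrink $\varrho$ so that $\|\Gamma^{-1}(\Psi(\theta)-\Psi(0))-\theta\|\le\varrho/4$ on $U$.

By (3), the Lipschitz constant of $\Psi^j_n$ is at most $CM^{-1}\sum_u(1+|\tau_u\epsilon_0|_a)^q$, which has bounded mean. Combine Markov's inequality with convergence on a finite net of $U$. We obtain a constant $L$ and, for large $n$, an event $\mathcal E_n$ of probability at least $1/2$ on which both maps are $L$-Lipschitz and

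$$\sup_{\theta\in U}\|\Gamma^{-1}(\Psi_n^j(\theta)-\Psi(0))-\theta\|\le\varrho/2.$$

On $\mathcal E_n$, for $\|p\|\le\varrho/2$, the map $\theta\mapsto p+\theta-\Gamma^{-1}(\Psi_n^j(\theta)-\Psi(0))$ sends $U$ into itself. By Brouwer's theorem it has a fixed point. Hence both $\Psi_n^0(U)$ and $\Psi_n^1(U)$ contain the deterministic ellipsoid $E=\Psi(0)+\Gamma(U/2)$.

*Step 4: the error.* Given $T$, the two sets

$$E_j=\{s\in E:|T(s)-\mu^j(f_\chi)|\ge r'\}$$

cover $E$. Choose $j$ with $\operatorname{vol}E_j\ge\operatorname{vol}E/2$. An $L$-Lipschitz map multiplies volume by at most $L^K$. So on $\mathcal E_n$, the preimage of $E_j$ under $\Psi_n^j$ has volume at least $\operatorname{vol}E/(2L^K)$. By Fubini's theorem, some deterministic $\theta\in U$ satisfies

$$\mathbb P\big(\Psi_n^j(\theta)\in E_j\big)\ge\frac{\operatorname{vol}E}{4L^K\operatorname{vol}U}.$$

For $x_0=x_n^j(\theta)$, the error exceeds $r$ on this event by (9). The lower bound depends on neither $n$ nor $T$. ∎

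*Proof of Theorem 4.1(3).* Take $\chi=\phi=\langle|x|\rangle$. The function $s-\zeta(s)$ is affine in $g(s)$, and $\zeta\ge0$. Centering $\zeta$ therefore gives $\delta(\chi)\le\frac12\max\zeta$. For the constant signal equal to a maximizer of $\zeta$, Proposition 3.3 gives the limiting error $\max\zeta\ge2\delta(\chi)$. Part 1 forces equality. ∎

*Proof of Corollary 4.2.* The representation is closed exactly when $\delta(\phi_k)=0$ for all $k$. Theorem 4.1 thus gives $1\Rightarrow2$ and $3\Rightarrow1$. The loss is jointly continuous in $(x,\phi(y))$ and $\mathcal X_n$ is compact, so a minimizer can be chosen as a Borel function of $\phi(y)$. This gives $2\Rightarrow3$. Finally, closedness gives $\phi=Am+b+o(1/M)$ on $\mathcal X_n$, and Theorem 3.1(1) yields the expansion. ∎

#### A.3.2 Gaussian noise

*Proof of Proposition 4.3.* For a function $f$ satisfying (3) and a finitely supported $z$, define

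$$H(z,x)=\sum_{u\in\mathbb Z^d}\big[f(\tau_u(x+z))-f(\tau_ux)\big].$$

The term of index $u$ is bounded by $C(1+|\tau_ux|_a+\|z\|_1)^q|\tau_uz|_a$, and $\sum_u|\tau_uz|_a\le C\|z\|_1$. The series therefore converges absolutely in $L^1$ for any centered Gaussian field $x$ with bounded variances. Put

$$F(z)=H(z,0),\qquad G(z)=\mathbb EH(z,\epsilon^\infty)=\sum_u\big[g(\tau_uz)-g(0)\big].$$

Let $z^{(n)}$ be the periodization of $z$, and let $x$ be any periodic signal. Then

$$F(z)=\lim_{n\to\infty}M\big(\mu_{z^{(n)}}(f)-f(0)\big),\qquad\mu_x(f)-f(0)=\lim_{\ell\to\infty}\ell^{-d}F\big(x\mathbf 1_{[0,\ell)^d}\big).\tag{10}$$

The first identity holds because $\sum_{u\in Q_n}|\tau_u(z^{(n)}-z)|_a=O(n^{d-\beta})$. The second is Lemma A.1(c) for the cube and its complement, with $R$ enlarged if needed. The same identities relate $G$ to $g$.

Fix a finite $\Lambda\subset\mathbb Z^d$. Convolution by $h$ is an isomorphism of $\ell^2$. Let $\Pi$ be the orthogonal projector onto the preimage of $\mathbb R^\Lambda$. Then $\eta=h\star\Pi\xi^\infty$ is a nondegenerate Gaussian vector in $\mathbb R^\Lambda$, independent of $\epsilon'=\epsilon^\infty-\eta$. The variance of $\epsilon'[v]$ is $\|(I-\Pi)h[v-\cdot]\|^2$. It is at most $\|h\|^2$, and tends to zero as $\Lambda\uparrow\mathbb Z^d$.

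Consequently $F_\Lambda(z)=\mathbb EH(z,\epsilon')$ is continuous with polynomial growth on $\mathbb R^\Lambda$, and $F_\Lambda(z)\to F(z)$ by dominated convergence. The identity $H(z,\epsilon'+\eta)=H(z+\eta,\epsilon')-H(\eta,\epsilon')$ gives

$$G(z)=\mathbb EF_\Lambda(z+\eta)-\mathbb EF_\Lambda(\eta),\qquad z\in\mathbb R^\Lambda.\tag{11}$$

Up to a constant, $G$ is thus a Gaussian convolution, so it is real analytic on $\mathbb R^\Lambda$.

*Part 1.* Apply the above to $\lambda\cdot f$. By (10), $G$ vanishes on $[-R,R]^\Lambda$, and by analyticity on $\mathbb R^\Lambda$. Gaussian convolution is injective on functions of polynomial growth, so (11) shows that $F_\Lambda$ is constant, equal to $F_\Lambda(0)=0$. Hence $F=0$, and (10) gives $\lambda\cdot\phi=\lambda\cdot f(0)$ on all signals.

If $\mathcal C$ has empty interior, some coordinate of $\phi$ is therefore an affine function of the others. Deleting it changes neither the defects nor the class of estimators $T(\phi(y))$. Repeat until the interior is nonempty. If no coordinate remains, $T$ is constant and the lower bound is immediate.

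*Part 2.* If $\delta(\chi)=0$, then (10) gives $F_\chi=\lambda\cdot G$ on $[-R,R]^\Lambda$, where $F_\chi$ is built from $f_\chi$. So $F_\chi$ is analytic in that box.

If $f_\chi$ is homogeneous of degree $\kappa>0$, compare $F_\chi(sz)=s^\kappa F_\chi(z)$ with the Taylor series at $s=0$. This shows that $F_\chi$ is zero or a homogeneous polynomial of degree $\kappa$ on $\mathbb R^\Lambda$.

In the piecewise polynomial case, $F_\chi$ agrees with a polynomial on an open subset of the box, and hence on the whole box. Its degree is bounded independently of $\Lambda$.

In both cases, (10) expresses $\chi$ as a pointwise limit of polynomials of bounded degree on the stated domain. Such a limit is a polynomial.

*Part 3.* Let $P_t=e^{t\Delta_\Sigma/2}$ denote convolution with $\mathcal N(0,t\Sigma)$, and let $\mathcal V=\operatorname{span}(1,\phi_1,\dots,\phi_K)$. For large $n$, we have $\mu_x(g)=P_1\phi(x)$ on $\mathbb R^M$.

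Suppose $\phi$ is closed for every $R$. The valid pairs $(A,b)$ form nonempty affine spaces that decrease with $R$. These spaces stabilize, so one pair works for all $R$. Thus $\mathcal V\subset P_1\mathcal V$, and by dimension $P_1$ is a bijection of $\mathcal V$. Its characteristic polynomial $\pi$ satisfies $\pi(0)\neq0$.

Put $s(\omega)=\omega^T\Sigma\omega/2$. Every $\varphi\in\mathcal V$ satisfies $\pi(e^{-s})\hat\varphi=0$ as a tempered distribution. By Hermite interpolation, choose a polynomial $p$ such that $p(z)-\log z$ vanishes at each positive root of $\pi$ to at least its multiplicity. The quotient

$$\frac{p(e^{-s})+s}{\pi(e^{-s})}$$

is then smooth in $\omega$, with polynomially bounded derivatives. Multiplying by it gives $(p(e^{-s})+s)\hat\varphi=0$. That is, $\frac12\Delta_\Sigma\varphi=p(P_1)\varphi\in\mathcal V$.

Conversely, suppose $\frac12\Delta_\Sigma\Phi=B\Phi$ for a basis $\Phi$ of $\mathcal V$. Then $e^{-tB}P_t\Phi$ has zero derivative for $t>0$ and is continuous at $0$, so $\Phi=e^{-B}P_1\Phi$. The pairs $(A,b)$ with $\mu_x(f)=A\mu_x(g)+b$ for all $n$-periodic $x$ thus form a nonempty affine space. These spaces decrease along $n=j!$, so they have a common element. Lemma A.1(d) extends the identity to $\mathcal P$ for every $R$. ∎

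#### A.3.3 Hermite representation

*Proof of Proposition 4.4.* Put $N=\sum_vD_v\le CD$ and $\Lambda=\{v:D_v\ge1\}$. Then $|\Lambda|\le N$ and $K=\prod_v(D_v+1)\le2^N=M^{o(1)}$. The set $\Lambda$ has radius at most $D$, so it embeds in $\mathbb T$ for large $n$.

For a standard Gaussian $Z$, we have $\mathbb E\,\mathrm{He}_k(s+Z)=s^k$ and

$$\mathbb E\,\mathrm{He}_k(s+Z)^2=\sum_{j=0}^k\binom kj^2j!\,s^{2(k-j)}\le(s^2+k)^k.$$

Hence $m_\alpha(x)$ is the spatial average of the monomial $\prod_vx[u+v]^{\alpha_v}$. Each translate of $\Lambda$ meets at most $N^2$ translates, so on $\mathcal X_n$,

$$V\le2^NN^2(R^2+N)^N/M.$$

We use Jackson's theorem in the following form. For each $k$, there is a positive linear operator from $C[-R,R]$ to polynomials of degree at most $k$ which preserves constants and has uniform error at most $CR\operatorname{Lip}(\varphi)/(k+1)$ on each Lipschitz $\varphi$.

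In $f_\chi$, set the pixels outside $\Lambda$ to zero, and apply this operator with $k=D_v$ in each remaining variable. The resulting polynomial $p$ satisfies

$$\sup_\Omega|p|\le\sup_\Omega|f_\chi|,\qquad\sup_\Omega|f_\chi-p|\le C_\chi\sum_v\frac{a[v]}{D_v+1}\le\frac{C_\chi}D\sum_v\sqrt{a[v]}.$$

Its coefficients in the tensor Chebyshev basis are at most $2^N\sup_\Omega|p|$. The monomial coefficients of each basis element have $\ell^1$ norm at most $(3\max(1,1/R))^N$. So the vector $\lambda$ of monomial coefficients of $p$ satisfies $\|\lambda\|\le C_\chi C^N$, and $|\chi-\lambda\cdot m|\le C_\chi/D$ on $\mathcal X_n$. By (8),

$$\|\chi(\hat x_0)-\chi(x_0)\|_{L^2}\le C_\chi\Big(\frac1D+\frac{e^{CD\log D}}{\sqrt M}\Big),$$

with $C=C(d,\beta,R)$. For small $c$, the second term is at most $M^{-1/4}$. This proves the upper bound.

For the lower bound, we use Theorem 1 of Cai and Low (2011). Given $Y\sim\mathcal N(\theta,I_k)$ with $\theta\in[-R,R]^k$, the minimax squared risk for $k^{-1}\sum_i|\theta_i|$ is

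$$(\beta_*^2R^2+o(1))\Big(\frac{\log\log k}{\log k}\Big)^2,$$

where $\beta_*>0$ is Bernstein's constant.

Restrict $x_0$ to be supported on a grid of $k\asymp M$ pixels, spaced so that the corresponding translates of $\psi$ have disjoint supports. If $\theta_i$ are its values there, then $\chi(x_0)=\|\psi\|_1M^{-1}\sum_i|\theta_i|$. The other pixels of $y$ are independent noise and cannot reduce the squared risk. The lower bound follows. ∎
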